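\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\score}{\mathit{score}}
\newcommand{\rep}{\mathit{rep}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\pred}{\mathit{pred}}

\begin{document}
\title{Recognizing Hierarchically-Structured Concepts With Feedback:\\ A Sharp Threshold for Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lynch and Mallmann-Trenn showed that neural networks with feedback can learn and recognize concept hierarchies in which each concept shares at most a fraction $o$ of its $k$ children. For hierarchies of height $L$, they bounded the recognition time by $k^{L+1}$. We determine how much overlap makes exponential time necessary. Let $r_1\le r_2$ be the two thresholds in the definition of robust recognition. If $o\le r_2-r_1$, then $2L-1$ steps suffice. If $o>r_2-r_1$, then, apart from degenerate parameter values, \emph{every} network with nonnegative weights and fan-in $k^{O(L)}$ needs exponential time on some hierarchy. For $r_2-r_1<o<r_1$, the optimal time is $k^L$ up to a factor polynomial in $L$. Whenever $o<r_1$, a network achieving our upper bounds can be learned with Oja's rule.
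\end{abstract}

\section{Introduction}

This paper concerns the time that a brain-like network needs to recognize hierarchically structured concepts from partial information. The model is due to Lynch and Mallmann-Trenn, who introduced it for trees and feed-forward networks in~\cite{LM21} and added overlap and feedback in~\cite{LM23}. A hierarchy has levels $0,\ldots,L$. Each concept above level $0$ has $k$ children, of which at most $ok$ have another parent. A concept receives one unit of evidence from each recognized child and $f$ units from each recognized parent. A network must report the concepts that can be derived with evidence threshold $r_2k$. It may report only concepts that can be derived with the lower threshold $r_1k$.

The main results of~\cite{LM23} say that a network containing a copy of the hierarchy solves this problem, and that such a network can be learned. Recognition takes at most $2L$ steps for trees and at most $k^{L+1}$ steps in general (Theorems~6.6 and~6.8 there). An example with $r_1=r_2$ makes this particular network run for $2k^{L-2}$ steps (Theorem~6.9 there),\footnote{The value is printed as $2(k^L-2)$. The example has $k^{L-2}$ stages of two steps each, so $2k^{L-2}$ is what it proves. The printed value would contradict Theorem~\ref{th:upper} below.} and the authors ask for more precise bounds. Later work on the model~\cite{Lyn24a,Lyn24b} studies multi-neuron representations of trees. We know of no later improvement of the bounds for overlapping concepts.

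\paragraph{Motivation:}
These results leave two possible escapes from exponential time. The slow example allows the network no slack, so a gap between $r_1$ and $r_2$ might help. Also, the example concerns one network, so a better representation might help. We show that slack removes the exponential delay precisely when it is at least as large as the overlap. Beyond that point no representation removes it, unless the fan-in is very large. For instance, take $k=10$, $r_1=0.6$, $r_2=0.8$ and $f=1$. With two shared children per concept, $2L-1$ steps suffice. With three, every network of fan-in $10^{O(L)}$ needs $\Omega(10^L/L^6)$ steps on some hierarchy.

The lower bound draws on monotone circuit complexity. We use a lifting theorem of de Rezende et al.~\cite{dR20}, which continues the line of Karchmer and Wigderson~\cite{KW90} and Raz and McKenzie~\cite{RM99}, and a simulation of threshold gates due to Beimel and Weinreb~\cite{BW06}. Lynch, Musco and Parter~\cite{LMP17} proved lower bounds for spiking networks by converting them to circuits. Mikulincer and Reichman~\cite{MR22} applied monotone circuit bounds to the size of feed-forward networks. The new step here is to simulate an arbitrary monotone circuit inside a concept hierarchy. The simulation must work for both thresholds at once, must keep evidence from flowing backwards, and may use only one more shared child than the slack.

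\paragraph{Paper contents:}
Sections~\ref{sec:data} and~\ref{sec:networks} give the data and network models. Section~\ref{sec:problems} defines timed recognition and states the main theorem. Section~\ref{sec:algorithms} analyzes recognition algorithms, and Section~\ref{sec:lower} proves the lower bound for arbitrary networks. Section~\ref{sec:learning} treats learning, and Section~\ref{sec:conclusions} lists open questions.

\paragraph{Contributions:}
\begin{enumerate}
\item A reduction of the recognition time from $k^{L+1}$ to $2L-1$ whenever $o\le r_2-r_1$ (Theorem~\ref{th:fast}). A linear bound was previously known for trees and for $f=0$.
\item An exponential lower bound for all excitatory networks whenever $o>r_2-r_1$ (Theorem~\ref{th:lower}). Its exponent is optimal throughout the range $o<r_1$, which is the range in which \cite{LM23} guarantees that showing one concept does not activate another at the same level.
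\item Bounds of $2k^{L-1}+1$ and $\frac{k^2}{k^2-1}\cdot 2k^{L-1}+1$ on the worst-case time of the network of~\cite{LM23}, in place of $2k^{L-2}$ and $k^{L+1}$ (Theorems~\ref{th:upper} and~\ref{th:chain}).
\item A second change of behavior at $r_2=2r_1$, where much larger networks can halve the exponent (Theorem~\ref{th:sqrt}).
\item A learning theorem in which the learned network attains the upper bounds in items 1 and 3 (Theorem~\ref{th:learning}).
\end{enumerate}

\section{Data Model}
\label{sec:data}

The definitions in this section follow~\cite{LM23}, with $L$ in place of $\ell_{max}$. Logarithms are to base $2$ unless a base is shown.

\subsection{Concept Hierarchies}

The parameters are integers $L\ge1$, $k\ge2$ and $n\ge k^{L+1}$, thresholds $0<r_1\le r_2\le1$, an overlap bound $o\in[0,1]$, and a feedback strength $f\ge0$.

A \emph{concept hierarchy} $\mathcal C$ has a set $C$ of concepts, divided into levels $C_0,\ldots,C_L$. The \emph{leaves} $C_0$ are drawn from a universe $D_0$ of size $n$. Each concept in $C_\ell$, $\ell\ge1$, has a set of \emph{children} in $C_{\ell-1}$ and is a \emph{parent} of each of them. A concept is \emph{shared} if it has two or more parents, and \emph{private} otherwise. We require:
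\begin{enumerate}
\item $|C_L|=k$, and each concept above level $0$ has exactly $k$ children.
\item Each concept below level $L$ has a parent.
\item Each concept has at most $ok$ shared children.
\end{enumerate}
Properties 1 and 2 give $|C_\ell|\le k^{L+1-\ell}$. Property 2 is implicit in~\cite{LM23}, where this count is used. Every concept counts as one of its own descendants.

\subsection{Support}

For a concept $c$ above level $0$ and a set $X\subseteq C$, let
\[
\score(c,X)=|\mathit{children}(c)\cap X|+f\,|\mathit{parents}(c)\cap X|.
\]

\begin{definition}
\label{def:support}
{\bf Support:} Given $B\subseteq C_0$ and $r>0$, let $S_r(0)=B$ and
\[
S_r(t)=S_r(t-1)\cup\{c\in C\setminus C_0:\score(c,S_r(t-1))\ge rk\}.
\]
Let $\supp_{r,f}(B)=\bigcup_tS_r(t)$. A concept \emph{enters} at the least $t$ for which it belongs to $S_r(t)$.
\end{definition}

Call $X\subseteq C$ \emph{$r$-closed} if $\score(c,X)<rk$ for every $c\notin X$ above level $0$. Let $\cl_r(X)$ be the result of running the recursion above from an arbitrary set $X\subseteq C$. Thus $\supp_{r,f}(B)=\cl_r(B)$.

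\begin{lemma}
\label{lem:closed}
The set $\cl_r(X)$ is the smallest $r$-closed set containing $X$. If $r\le r'$, then $\supp_{r',f}(B)\subseteq\supp_{r,f}(B)$.
\end{lemma}

\begin{proof}
The recursion stops at an $r$-closed set. Since $\score$ is monotone in its second argument, an $r$-closed set that contains one stage also contains the next. The second statement holds because $r$-closed sets are $r'$-closed.
\end{proof}

\section{Network Models}
\label{sec:networks}

\subsection{Excitatory Networks}

An \emph{excitatory network} is a finite directed graph of neurons with nonnegative real edge weights. It has an \emph{input neuron} $\rep(c)$ for each $c\in D_0$, whose firing is set externally. Every other neuron has a real threshold. It fires at time $t\ge1$ exactly if its \emph{potential}, the total weight of its incoming edges from neurons that fire at time $t-1$, reaches that threshold. The firing of these neurons at time $0$ is fixed and does not depend on the input. The \emph{fan-in} is the largest number of positive-weight edges entering one neuron.

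\subsection{Layered Networks with Feedback}

The networks of~\cite{LM23} are a special case, which we call \emph{layered}. They have $n$ neurons per layer, with the inputs in layer $0$. Edges run in both directions between consecutive layers, there is a common threshold $\tau$, and no non-input neuron fires at time $0$. Their fan-in is at most $2n$, however many layers they have.

The \emph{embedding network} $\mathcal N_r$ for $\mathcal C$ is the layered network with $\tau=rk$ and a neuron $\rep(c)$ in layer $\ell$ for each $c\in C_\ell$. The edge from the neuron of a child to that of its parent has weight $1$, and the reverse edge has weight $f$. All other weights are $0$.

A set $B$ is \emph{presented} at time $t$ if the input neurons firing at time $t$ are exactly those of $B$.

\begin{lemma}[{\cite[Lemma 6.4]{LM23}}]
\label{lem:mirror}
If $B\subseteq C_0$ is presented to $\mathcal N_r$ at all times $\ge0$, then $\rep(c)$ fires at time $t$ if and only if $c\in S_r(t)$.
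\end{lemma}

\begin{proof}
The sets $S_r(t)$ increase. So for $t\ge1$, a concept $c$ above level $0$ is in $S_r(t)$ exactly if $\score(c,S_r(t-1))\ge rk$. By induction on $t$, this score is the potential of $\rep(c)$ at time $t$.
\end{proof}

\section{Problem Statement and Main Theorem}
\label{sec:problems}

We add a deadline to the recognition problem of~\cite[Definition 4.4]{LM23}.

\begin{definition}
{\bf Recognition in time $T$:} A network \emph{$(r_1,r_2,f)$-recognizes $\mathcal C$ in time $T$} if it has a neuron $\rep(c)$ for each $c\in C$ such that, whenever a set $B\subseteq C_0$ is presented at all times $\ge0$:
\begin{enumerate}
\item If $c\in\supp_{r_2,f}(B)$, then $\rep(c)$ fires at some time $\le T$.
\item If $c\notin\supp_{r_1,f}(B)$, then $\rep(c)$ never fires.
\end{enumerate}
\end{definition}

We usually omit the parameters and say ``recognizes''. By Lemmas~\ref{lem:closed} and~\ref{lem:mirror}, $\mathcal N_r$ satisfies condition 2 whenever $r\ge r_1$.

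To state an exact threshold, we remove rounding and exclude boundary cases.

\begin{assumption}
\label{as:parameters}
The numbers $a=r_1k$, $b=r_2k$ and $ok$ are integers, $2\le a\le b\le k-1$, and $f>0$.
\end{assumption}

The condition $a\ge2$ says that one child alone is not sufficient evidence. The cases $f=0$ and $r_2=1$ have to be excluded, since in both of them $\supp_{r_2,f}(B)=\supp_{r_2,0}(B)$ and time $L$ suffices. (For $r_2=1$, note that $\supp_{1,0}(B)$ contains all children of its members, so it is $1$-closed for every $f$.) Under Assumption~\ref{as:parameters}, define
\[
d=b-a+1,\qquad q=\lceil b/f\rceil,\qquad m=\left\lceil\frac{b}{a-1}\right\rceil-1 .
\]
All three are positive integers. The inequality $o>r_2-r_1$ is equivalent to $ok\ge d$. We have $m=1$ exactly if $b\le2a-2$. In particular, $m=1$ whenever $r_2-r_1<o<r_1$, since then $d\le ok\le a-1$.

\begin{theorem}
\label{th:main}
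Fix $k,f,r_1,r_2,o$ satisfying Assumption~\ref{as:parameters}.
\begin{enumerate}
\item If $o\le r_2-r_1$, then every hierarchy is recognized in time $2L-1$ by its network $\mathcal N_{r_1}$.
\item If $o>r_2-r_1$, then for every sufficiently large $L$ there is a hierarchy such that, for all $\nu\ge2$, every excitatory network of fan-in at most $\nu$ that recognizes it needs time
\[
\Omega\left(\frac{k^{L/m}}{L^4\log^2\nu}\right).
\]
\item Every hierarchy is recognized in time $2k^{L+1}/(k^2-1)+1$ by $\mathcal N_{r_1}$. If $r_2\ge2r_1$, it is also recognized in time $O(k^{L/2})$ by an excitatory network of fan-in $O(k^L)$. So the exponent $L/m$ in part 2 is optimal when $b\le2a-2$ and when $2a\le b\le3a-3$.
\end{enumerate}
\end{theorem}

Part 1 follows from Theorem~\ref{th:fast}, part 2 from Theorem~\ref{th:lower}, and part 3 from Theorems~\ref{th:upper} and~\ref{th:sqrt}.

\section{Recognition Algorithms for Networks with Feedback}
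\label{sec:algorithms}

The upper bounds in this section do not need Assumption~\ref{as:parameters}.

\subsection{Time Bounds for Small Overlap}

\begin{theorem}
\label{th:fast}
Assume that $r_1\le r\le r_2-o$. If $c\in\supp_{r_2,f}(B)$ has level $\ell\ge1$, then $c\in S_r(2L-\ell)$. Consequently, $\mathcal N_r$ recognizes $\mathcal C$ in time $2L-1$.
\end{theorem}

The choice $r=(r_1+r_2)/2$ made in~\cite{LM23} is covered when $o\le(r_2-r_1)/2$. The proof has an upward and a downward induction, like the proof for trees in~\cite[Theorem 2.10]{LM23}. The difference is that we compare two processes. The process with threshold $r_2$ orders the concepts, and the process with threshold $r$ can afford to ignore all shared children.

Let $A=\supp_{r_2,f}(B)$. For $c,c'\in A$, say that $c'$ is \emph{earlier} than $c$ if it enters the sets $S_{r_2}(t)$ strictly before $c$ does. Call $c\in A$ \emph{primary} if it has no earlier parent. An earlier private child of $c$ is always primary, because $c$ is its only parent.

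\begin{lemma}
\label{lem:primary}
Under the assumptions of Theorem~\ref{th:fast}, every primary concept of level $\ell$ belongs to $S_r(\ell)$.
\end{lemma}

\begin{proof}
We use induction on $\ell$. For $\ell=0$, the concept is in $B$. A primary concept $c$ of level $\ell\ge1$ has at least $r_2k$ earlier children. At least $(r_2-o)k\ge rk$ of them are private, hence primary, hence in $S_r(\ell-1)$. So $c\in S_r(\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fast}]
We use downward induction on $\ell$, starting at $L$. Let $X$ be the set of earlier children of $c$, and $Y$ the set of earlier parents. Then $|X|+f|Y|\ge r_2k$. By Lemma~\ref{lem:primary}, the private members of $X$ lie in $S_r(\ell-1)\subseteq S_r(2L-\ell-1)$. Also $Y\subseteq S_r(2L-\ell-1)$: this is the inductive hypothesis if $\ell<L$, and $Y$ is empty if $\ell=L$. Therefore
\[
\score(c,S_r(2L-\ell-1))\ge|X|-ok+f|Y|\ge(r_2-o)k\ge rk,
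\]
so $c\in S_r(2L-\ell)$. Lemma~\ref{lem:mirror} gives the statement about $\mathcal N_r$.
\end{proof}

\subsection{Time Bounds for the Embedding Network with Arbitrary Overlap}

\subsubsection{Upper bound}

\begin{theorem}
\label{th:upper}
For every $r>0$, every concept in $\supp_{r,f}(B)$ enters by time $2k^{L+1}/(k^2-1)+1$. Hence $\mathcal N_r$ recognizes $\mathcal C$ within this time whenever $r_1\le r\le r_2$.
\end{theorem}

\begin{proof}
A concept that enters at time $t\ge1$ has a child or parent that enters at time exactly $t-1$. For $t=1$ this holds because $rk>0$. For $t\ge2$ it holds because the concept's score has just increased.

So a concept entering at time $T$ ends a sequence $c_0,\ldots,c_T$ in which $c_i$ enters at time $i$ and consecutive levels differ by one. Only $c_0$ has level $0$. Thus $c_2,c_4,\ldots$ are distinct concepts at positive even levels, and
\[
\lfloor T/2\rfloor\le|C_2|+|C_4|+\cdots\le k^{L-1}+k^{L-3}+\cdots\le\frac{k^{L+1}}{k^2-1}. \qedhere
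\]
\end{proof}

\subsubsection{Lower bound}

The example in~\cite{LM23} links one child of each level $3$ concept into a chain. We link all the level $2$ concepts, and compensate for the feedback that they then receive.

Here and later, \emph{padding} a partly built hierarchy means the following. Each concept above level $0$ that has fewer than $k$ children receives new private children until it has $k$, and this is repeated for the new concepts.

\begin{theorem}
\label{th:chain}
Assume that $L\ge2$, $f=1$, $ok\ge2$, and $a=rk$ is an integer with $2\le a\le k-1$. Then there are a hierarchy and a set $B$ for which some concept enters the sets $S_r(t)$ at time $2k^{L-1}+1$.
\end{theorem}

\begin{proof}
Let levels $2,\ldots,L$ form $k$ complete $k$-ary trees. List the level $2$ concepts as $c_1,\ldots,c_\mu$, where $\mu=k^{L-1}$. We assign an intended entry time $\theta$, possibly infinite, to each concept above level $0$. Put $\theta(c_i)=2i$. On levels $\ge3$, obtain $\theta$ by running the recursion of Definition~\ref{def:support} on those levels only, with each $c_i$ inserted at time $2i$.

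Create level $1$ concepts $e_0,\ldots,e_\mu$, make $e_{i-1}$ and $e_i$ children of $c_i$, and put $\theta(e_i)=2i+1$. Give $c_i$ further private children, called \emph{constants}, with $\theta=1$. It gets $a-2$ constants if it has a parent $p$ with $\theta(p)\le2i-1$, and $a-1$ otherwise. So far $c_i$ has at most $a+1\le k$ children, and at most two are shared. Pad the hierarchy, with $\theta=\infty$ for the new level $1$ concepts. Let $B$ consist of all leaves of the constants, all leaves of $e_0$, and $a-1$ leaves of each other $e_i$.

We show by induction on $t$ that $S_r(t)=B\cup\{c:\theta(c)\le t\}$. This holds for $t=0$. Assume it for $t-1$. It then holds at time $t$ on levels $\ge3$ by the definition of $\theta$, and it is immediate for the constants and $e_0$. A level $1$ padding concept has score at most $1<a$. For $i\ge1$, the score of $e_i$ reaches $a$ exactly if a parent of $e_i$ is in $S_r(t-1)$, that is, if $t\ge2i+1$.

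Finally, consider $c_i$. If $t<2i$, then neither $e_{i-1}$ nor $e_i$ is in $S_r(t-1)$, and the constants and parent together contribute at most $a-1$. If $t=2i$, they contribute exactly $a-1$, and $e_{i-1}$ contributes $1$. This completes the induction, so $e_\mu$ enters at time $2\mu+1$.
\end{proof}

\subsection{Widely Separated Thresholds}

If $r_2\ge2r_1$, the embedding network can be beaten. The network below has moderate fan-in, but it is very large and is not layered. Its purpose is to show that the exponent in Theorem~\ref{th:main} must depend on the ratio of the thresholds.\footnote{Anderson and Mayr~\cite{AM84} found a change in parallel complexity at a factor of two for a related threshold process, the high degree subgraph problem.}

\begin{theorem}
\label{th:sqrt}
Assume that $r_2\ge2r_1$, and let $J=\lceil\sqrt{|C|}\,\rceil$. Then some excitatory network of fan-in at most $|C|$ recognizes $\mathcal C$ in time $2J+1$.
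\end{theorem}

\begin{lemma}
\label{lem:frontier}
Assume that $r_2\ge2r_1$. For $i\ge1$, let $\Delta_i=S_{r_1}(i)\setminus S_{r_1}(i-1)$. Then
$\supp_{r_2,f}(B)\subseteq S_{r_1}(i-1)\cup\cl_{r_1}(\Delta_i)$.
\end{lemma}

\begin{proof}
Let $c$ be a concept above level $0$ outside the union. It is not in $S_{r_1}(i)$, so its score from $S_{r_1}(i-1)$ is below $r_1k$. Its score from $\cl_{r_1}(\Delta_i)$ is also below $r_1k$. The union is therefore $r_2$-closed, and it contains $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sqrt}]
Start with $\mathcal N_{r_1}$. For each nonempty $X\subseteq C$ with $|X|\le J$, add a neuron that computes the AND of the neurons of $X$. There are at most $|C|^J$ such sets. For each $c$ above level $0$, add a tree of OR neurons, of fan-in at most $|C|$ and depth at most $J$, over the AND neurons of all $X$ with $c\in\cl_{r_1}(X)$. The root is the new representative of $c$.

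If the root fires, then $c\in\cl_{r_1}(X)$ for some $X\subseteq\supp_{r_1,f}(B)$, so $c\in\supp_{r_1,f}(B)$. Conversely, let $c\in\supp_{r_2,f}(B)$. The sets $\Delta_1,\ldots,\Delta_J$ are disjoint, so $|\Delta_i|\le J$ for some $i\le J$. By Lemma~\ref{lem:frontier}, either $X=\{c\}$ or $X=\Delta_i$ is a nonempty subset of $S_{r_1}(J)$ with $c\in\cl_{r_1}(X)$. Its AND neuron fires at time $J+1$, and the root fires by time $2J+1$.
\end{proof}

\section{Time Lower Bounds for Arbitrary Networks}
\label{sec:lower}

Throughout this section, Assumption~\ref{as:parameters} holds and $o>r_2-r_1$. Thus $ok\ge d$.

\begin{theorem}
\label{th:lower}
There are absolute constants $\alpha>0$ and $G_0$ with the following property. Suppose that
\[
G=\left\lfloor\left(\frac{k^{L-3}}{2dq^2}\right)^{1/m}\right\rfloor\ge G_0 .
\]
Then there is a hierarchy $\mathcal C$ such that, for all $\nu\ge2$, if an excitatory network of fan-in at most $\nu$ recognizes $\mathcal C$ in time $T$, then
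\[
T\ge\frac{\alpha\,G}{\log^4G\,\log^2\nu}.
\]
\end{theorem}

The bound does not depend on the number of neurons, their arrangement, or the precision of the weights.

A \emph{monotone circuit} consists of variables and of AND and OR gates with two arguments. We call all of these its \emph{nodes}. We first convert a circuit into a system of rules that tolerates the gap between $a$ and $b$. We then embed the rules in a hierarchy. Finally, we apply this to a circuit that has no shallow monotone equivalent.

\subsection{Rule Systems}

\begin{definition}
{\bf Rule system:} A \emph{rule system} has a finite, linearly ordered set of \emph{vertices}. Each vertex $v$ carries a Boolean function $\phi_v$ of a common vector $x$ of variables. Some vertices are \emph{inputs}, and one is the \emph{output}. Each \emph{rule} consists of a non-input vertex, its \emph{head}, and a list of $b$ \emph{entries}. The entries are vertices that precede the head, and they may repeat.

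Given $x$, a vertex $v$ is \emph{true} if $\phi_v(x)=1$, and a rule is \emph{enabled} if all its entries are true. We require:
\begin{enumerate}
\item[(R1)] The function of each input vertex is a conjunction of variables.
\item[(R2)] For every $x$, a non-input vertex is true if and only if it is the head of an enabled rule.
\item[(R3)] For every $x$, a rule that is not enabled has at most $a-1$ true entries, counted with multiplicity.
\end{enumerate}
\end{definition}

If $b\le2(a-1)$, an AND gate can be written as a rule that lists each argument at most $a-1$ times. For larger gaps, we keep track of conjunctions of up to $m$ nodes.

\begin{lemma}
\label{lem:rules}
Suppose that $F$ is computed at a gate of a monotone circuit with at most $G$ nodes. Then there is a rule system with at most $2G^m$ rules whose output has function $F$ and is the head of a rule.
\end{lemma}

\begin{proof}
Number the nodes in topological order, with the variables first. The vertices are the nonempty sets $U$ of at most $m$ nodes, ordered by $\sum_{i\in U}2^i$. There are at most $G^m$ of them. Let $\phi_U$ be the conjunction of the values of the nodes in $U$. The inputs are the sets that contain only variables, which gives (R1). The output is the singleton of the gate computing $F$.

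Let $U$ be a non-input vertex. Its largest element $g$ is a gate, say with arguments $u$ and $u'$. Put $U^-=U\setminus\{g\}$. All entries used below consist of nodes smaller than $g$, so they precede $U$.

If $g$ is an OR gate, give $U$ two rules. One lists $U^-\cup\{u\}$ exactly $b$ times, and the other lists $U^-\cup\{u'\}$ exactly $b$ times. Distributivity gives (R2). Each rule has either $0$ or $b$ true entries, which gives (R3).

If $g$ is an AND gate, then $\phi_U$ is the conjunction of the nodes in $U^+=U^-\cup\{u,u'\}$. If $|U^+|\le m$, use one rule that lists $U^+$ exactly $b$ times. Otherwise $|U^+|=m+1$. In that case use one rule whose entries are the $m+1$ subsets of $U^+$ of size $m$, each listed at least once and at most $a-1$ times. This is possible because
\[
m+1\le b\le(m+1)(a-1).
\]
If every node of $U^+$ has value $1$, all entries are true. If some node has value $0$, only the subset omitting that node can be true, so at most $a-1<b$ entries are true. This gives (R2) and (R3).
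\end{proof}

\subsection{Embedding a Rule System in a Hierarchy}

\begin{lemma}
\label{lem:embedding}
Consider a rule system with $R$ rules, whose output has function $F$ and is the head of a rule. Assume that $L\ge4$ and $dq^2R\le k^{L-3}$. Then there are a hierarchy $\mathcal C$, a concept $c^*$, and sets $B(x)\subseteq C_0$ such that:
\begin{enumerate}
\item For each leaf, membership in $B(x)$ is either constant or a conjunction of variables.
\item If $F(x)=1$, then $c^*\in\supp_{r_2,f}(B(x))$.
\item If $F(x)=0$, then $c^*\notin\supp_{r_1,f}(B(x))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Discard the vertices that occur in no rule. We create five kinds of \emph{core} concepts.
\begin{itemize}
\item \emph{Ports}, at level $1$. Each vertex has $d$ ports.
\item \emph{Writers}, at level $2$. For each rule and each port $p$ of its head, there are $q$ new writers, each with $p$ as a child.
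\item \emph{Collectors}, at level $3$. For each writer there are $q$ new collectors, each with that writer as a child. They belong to the same rule as the writer.
\item \emph{Readers}, at level $2$. Each collector has $b$ new private children, one for each entry of its rule. These are its readers. The reader for an entry $u$ has all $d$ ports of $u$ as children.
\item \emph{Constants}, at level $1$. Each reader has $a-1$ new private children, which are its constants.
\end{itemize}
One application of a rule is meant to follow the route
\[
\text{ports of the entries}\ \nearrow\ \text{readers}\ \nearrow\ \text{collectors}\ \searrow\ \text{writers}\ \searrow\ \text{ports of the head}.
\]
A writer has one core child, a reader has $d+a-1=b$, and a collector has $b+1\le k$.

Let levels $4,\ldots,L$ form $k$ complete $k$-ary trees, which we call the \emph{frame}. There are $k^{L-3}$ concepts at level $4$ and $dq^2R$ collectors. Make each collector the child of a different level $4$ concept. Then pad the hierarchy. All leaves are padding concepts.

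Every concept below level $L$ has a parent. Only ports and writers can be shared. So a reader has at most $d$ shared children, a writer or collector has at most one, and other concepts have none. Since $1\le d\le ok$, this is a valid hierarchy.

Let $c^*$ be a port of the output. Let $B(x)$ consist of the leaves of all constants and the leaves of all ports of true input vertices. Statement 1 follows from (R1).

\medskip\noindent\emph{Statement 2.}
Let $A=\supp_{r_2,f}(B(x))$. Constants, and ports of true input vertices, have $k\ge b$ children in $B(x)$, so they are in $A$. We show by induction along the order of the vertices that the ports of every true vertex $v$ are in $A$.

If $v$ is not an input, then by (R2) it is the head of an enabled rule. The ports of the entries of this rule are in $A$ by the inductive hypothesis. Each reader of the rule therefore has $d+a-1=b$ children in $A$, and is in $A$. Each collector of the rule has $b$ readers in $A$, and is in $A$. Each writer of the rule has $q$ parents in $A$, and is in $A$ because $qf\ge b$. For the same reason, each port of $v$ is in $A$.

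\medskip\noindent\emph{Statement 3.}
Let $K_0$ consist of all constants, the ports of true vertices, the readers for true entries, and the writers and collectors of enabled rules. Every core child of a member of $K_0$ is again in $K_0$. For a writer this uses (R2), and for a collector it uses the definition of ``enabled''.

Let $K$ be the smallest set that contains $B(x)\cup K_0$ and contains every padding concept above level $0$ whose parent it contains. If $F(x)=0$, then $c^*\notin K$. By Lemma~\ref{lem:closed}, it suffices to show that $K$ is $r_1$-closed.

Consider $c\notin K$ above level $0$. All non-leaf children of members of $K$ are in $K$, so $c$ has no parent in $K$. The unique parent of any padding concept in $K$ is also in $K$, so $c$ has no padding child in $K$. No frame concept is in $K$. Hence $\score(c,K)$ is the number of children of $c$ in $K_0$. We bound it in each case.
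\begin{itemize}
\item If $c$ is a reader, its entry is false. Only its $a-1$ constants count.
\item If $c$ is a collector, its rule is not enabled. Its writer is not in $K_0$, and by (R3) at most $a-1$ of its readers are.
\item If $c$ is a writer or has level $4$, it has at most one core child, and $1\le a-1$.
\item In all other cases, $c$ has no core child.
\end{itemize}
So $\score(c,K)<a=r_1k$, as required.
\end{proof}

\subsection{A Small Circuit That Requires Large Depth}

This subsection assembles known results. Let $H$ be a directed acyclic graph with in-degree at most $2$ and a single sink $s$. Its \emph{pebbling formula} has a variable $z_v$ for each vertex. Its clauses are $\neg z_s$ and, for each $v$, the clause $z_v\vee\bigvee_{u\in\pred(v)}\neg z_u$. In the communication problem $\mathrm{Search}(H,M)$, Alice holds a map $\xi$ and Bob holds a map $\zeta$, both from the vertices of $H$ to $[M]=\{1,\ldots,M\}$. They must find a clause that is falsified when $z_v$ is set to the truth value of $\xi(v)=\zeta(v)$.

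\begin{fact}[\cite{dR20,PTC77}]
\label{fact:lifting}
For every sufficiently large $h$, there are such a graph $H$ with at most $h$ vertices and an integer $M=O(\log h)$ for which $\mathrm{Search}(H,M)$ has deterministic communication complexity $\Omega(h/\log h)$.
\end{fact}

In detail, Theorem~3.1 of~\cite{dR20} concerns an unsatisfiable $j$-CNF on at most $h$ variables with Nullstellensatz degree $P$. It says that the search problem composed with any Boolean gadget of rank at least $12ehj/P$ needs at least $P$ bits of communication. Here $j=3$, and equality on $[M]$ has rank $M$. By Lemma~1.4 of~\cite{dR20}, $P$ equals the reversible pebbling price of $H$, which is at least its ordinary pebbling price. Paul, Tarjan and Celoni~\cite{PTC77} construct graphs of in-degree at most $2$ in which some vertex needs $\Omega(h/\log h)$ pebbles. We take $H$ to consist of that vertex and its ancestors.

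The next lemma is the standard translation of Fact~\ref{fact:lifting} into a monotone function, following~\cite{KW90,RM99}; compare~\cite[Theorem 1.3]{dR20}. We give the proof because we need the bound on circuit size.

\begin{lemma}
\label{lem:hard}
For every sufficiently large $G$, some function $F$ has a monotone circuit with at most $G$ nodes, while every monotone circuit for $F$ has depth $\Omega(G/\log^4G)$.
\end{lemma}

\begin{proof}
Take $H$ and $M$ from Fact~\ref{fact:lifting}. Introduce a variable $x_{v,\pi}$ for each vertex $v$ and each map $\pi:\{v\}\cup\pred(v)\to[M]$, and a variable $x_{*,i}$ for each $i\in[M]$. Define
\[
g_{v,i}=\bigvee_{\pi:\,\pi(v)=i}\Big(x_{v,\pi}\wedge\bigwedge_{u\in\pred(v)}g_{u,\pi(u)}\Big),
\qquad
F=\bigvee_{i\in[M]}(x_{*,i}\wedge g_{s,i}).
\]
This circuit has $O(hM^3)=O(h\log^3h)$ nodes, which is at most $G$ for a suitable $h=\Theta(G/\log^3G)$.

Alice sets $x_{v,\pi}=1$ exactly if $\pi$ agrees with $\xi$, and $x_{*,i}=1$ exactly if $i=\xi(s)$. By induction, $g_{v,\xi(v)}=1$ for all $v$, so $F=1$ on her assignment.

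Bob sets $x_{v,\pi}=0$ exactly if $\pi$ agrees with $\zeta$ on $\pred(v)$ but not at $v$. He sets $x_{*,i}=0$ exactly if $i=\zeta(s)$. By induction, $g_{v,i}=0$ for all $i\ne\zeta(v)$, so $F=0$ on his assignment.

A variable that is $1$ for Alice and $0$ for Bob identifies a falsified clause. Given any monotone circuit for $F$, the players find such a variable by walking down from the output. At an OR gate Alice names an argument that is $1$ for her, and at an AND gate Bob names an argument that is $0$ for him. Each step costs one bit. So the depth is $\Omega(h/\log h)=\Omega(G/\log^4G)$.
\end{proof}

\subsection{From Networks to Circuits}

\begin{fact}[\cite{BW06}]
\label{fact:threshold}
Every threshold function with nonnegative weights on at most $\nu$ variables, $\nu\ge2$, has a circuit of unbounded fan-in AND and OR gates with size $\nu^{O(1)}$ and depth $O(\log\nu)$. The implied constants do not depend on the weights.
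\end{fact}

Replacing each gate by a binary tree gives a monotone circuit of depth $O(\log^2\nu)$.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $F$ from Lemma~\ref{lem:hard}. Lemma~\ref{lem:rules} gives a rule system for $F$ with $R\le2G^m$ rules. The definition of $G$ gives $L\ge4$ and $dq^2R\le k^{L-3}$, so Lemma~\ref{lem:embedding} yields $\mathcal C$, $c^*$ and $B(x)$.

Suppose that a network of fan-in at most $\nu$ recognizes $\mathcal C$ in time $T$. Let $y_{u,t}(x)$ indicate whether neuron $u$ fires at time $t$ when $B(x)$ is presented at all times. By statements 2 and 3 of Lemma~\ref{lem:embedding},
\[
F(x)=\bigvee_{t=0}^{T}y_{\rep(c^*),t}(x)\qquad\text{for all }x.
\]
If $u$ is an input neuron or $t=0$, then $y_{u,t}$ is a constant or a conjunction of at most $G$ variables. Otherwise it is a threshold function, with nonnegative weights, of at most $\nu$ functions $y_{u',t-1}$. Apply Fact~\ref{fact:threshold} at each time step and eliminate constants. This gives a monotone circuit for $F$ of depth at most
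\[
\lceil\log G\rceil+O(T\log^2\nu)+\lceil\log(T+1)\rceil .
\]
The depth must be $\Omega(G/\log^4G)$. The last term is $O(T)$, and the first is negligible for large $G$, so the theorem follows.
\end{proof}

\begin{remark}
\normalfont
The bound also holds for neurons that fire with sigmoid probability, as in~\cite[Appendix B]{LM23}, if each recognition requirement must hold with probability at least $2/3$. Such a neuron behaves like a threshold neuron whose threshold is redrawn at each step. Take the majority of $O(G)$ independent copies of the circuit above. By a Chernoff bound and a union bound over the at most $2^G$ inputs, some choice of all the thresholds computes $F$ exactly. The majority adds only $O(\log^2G)$ to the depth.
\end{remark}

\section{Learning Algorithms for Networks with Feedback}
\label{sec:learning}

Theorem~8.1 of~\cite{LM23} produces a network with approximate weights whose threshold lies midway between the two recognition thresholds. To cover the whole range $o\le r_2-r_1$, we need the learned network to behave exactly like $\mathcal N_{r_1}$. We obtain this from the two-pass algorithm of~\cite{LM23} by changing its threshold and initial weights. The analysis adapts that of~\cite{LM21,LM23}.

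\subsection{The Algorithm}

In this section, Assumption~\ref{as:parameters} holds and $o<r_1$. Define
\[
\delta=a-\max\{i+fj:\ i,j\in\mathbb Z_{\ge0},\ i+fj<a\}.
\]
Then $0<\delta\le1$, and $\delta=1$ if $f$ is an integer. Every score below $a$ is at most $a-\delta$. Put
\[
\tau=\frac{a-\delta/2}{\sqrt k},\qquad w=\frac{\delta}{k^{L+3}},\qquad\epsilon=\frac{\delta}{2k},\qquad
\sigma=\Big\lceil\log_{19/16}\frac1w\Big\rceil+\Big\lceil\log_{16/13}\frac1\epsilon\Big\rceil .
\]
Thus $\sigma=O(L\log k+\log(1/\delta))$. The network has layers $0,\ldots,L$ and threshold $\tau$. Upward weights start at $w$, and downward weights start at $0$.

A \emph{showing} of $c$ presents the leaves that descend from $c$ for one step, which we call time $0$ of the showing. As in~\cite[Lemma 8.3]{LM23}, showings are treated in isolation: we assume that no non-input neuron is firing when a showing, or a later recognition task, begins.

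\paragraph{First pass:}
The concepts are shown according to any $\sigma$-bottom-up schedule. That is, each concept is shown at least $\sigma$ times, and only after each of its children has been shown $\sigma$ times. At time $\ell$ of a showing of a level $\ell\ge1$ concept, one layer $\ell$ neuron is \emph{engaged} by the Winner-Take-All module of~\cite[Assumption 7.3]{LM23}. A neuron is eligible if it has more than $ok$ incoming edges of weight at least $w$ from neurons that fired at time $\ell-1$. The module picks an eligible neuron of highest potential. This neuron updates its vector $\omega$ of upward weights by Oja's rule~\cite{Oja82},
\[
\omega\leftarrow\omega+\frac{z}{4k}(\chi-z\omega),
\]
where $\chi$ is the firing vector of layer $\ell-1$ at time $\ell-1$, and $z=\omega\cdot\chi$.

\paragraph{Second pass:}
Each concept of level $\ell\ge1$ is shown once. Every downward edge from a layer $\ell$ neuron firing at time $\ell$ to a layer $\ell-1$ neuron that fired at time $\ell-1$ receives weight $f/\sqrt k$.

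\subsection{Recognition Time of the Learned Network}

\begin{theorem}
\label{th:learning}
After the two passes, each concept $c$ has its own neuron $\rep(c)$. If $B\subseteq C_0$ is then presented at all times $\ge0$, the neurons firing at time $t$ are exactly those of $S_{r_1}(t)$.
\end{theorem}

We will use two inequalities. They follow from $a\le k$ and $k^{3/2}>2$, respectively:
\begin{equation}
\label{eq:margins}
\frac{(1-\epsilon)a}{\sqrt k}\ge\tau,\qquad\qquad\frac{a-\delta}{\sqrt k}+k^{L+1}w<\tau .
\end{equation}

\begin{lemma}
\label{lem:oja}
Suppose that a neuron has been engaged at least once, always with the same $k$ firing neighbors. Then the weights from these neighbors lie in $(w,1/\sqrt k)$, and its other upward weights lie in $(0,w)$. After $\sigma$ or more engagements, the former are at least $(1-\epsilon)/\sqrt k$.
\end{lemma}

\begin{proof}
The $k$ weights stay equal. Write their value as $y/\sqrt k$, so that initially $w\le y<1$. One update multiplies the other weights by $1-y^2/4$ and replaces $y$ by $y'$, where
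\[
y'=y\Big(1+\frac{1-y^2}{4}\Big),\qquad 1-y'=(1-y)\Big(1-\frac{y(1+y)}{4}\Big).
\]
So $y<y'<1$. If $y\le1/2$, then $y'\ge\frac{19}{16}y$. If $y\ge1/2$, then $1-y'\le\frac{13}{16}(1-y)$. The two terms of $\sigma$ cover these two phases.
\end{proof}

\begin{lemma}
\label{lem:weights}
After the two passes, each $c\in C_\ell$ has its own neuron $\rep(c)$ in layer $\ell$. The edge from the neuron of a child to that of its parent has weight in $[(1-\epsilon)/\sqrt k,1/\sqrt k]$, and the reverse edge has weight $f/\sqrt k$. All other upward weights lie in $[0,w]$, and all other downward weights are $0$.
\end{lemma}

\begin{proof}
During the first pass we maintain the following invariant. Each concept above level $0$ that has been shown has its own neuron. This neuron has been engaged at exactly the showings of that concept, and its firing neighbors were then exactly the neurons of the concept's children. No other neuron has been engaged.

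Consider a showing of a concept $c$ of level $\ell\ge1$. All its proper descendants have been shown at least $\sigma$ times.

\smallskip\noindent\emph{Claim:} For $j<\ell$, the layer $j$ neurons that fire at time $j$ are exactly those of the level $j$ descendants of $c$.

\smallskip\noindent\emph{Proof of Claim:} We use induction on $j$. The case $j=0$ is the definition of a showing. For $j\ge1$, layer $j+1$ is still silent at time $j-1$, so only upward edges matter. By Lemma~\ref{lem:oja}, the neuron of a descendant receives at least $(1-\epsilon)k/\sqrt k\ge\tau$. Now let $c'\in C_j$ be a non-descendant that has a neuron. Any child of $c'$ that descends from $c$ is shared, so there are at most $ok\le a-1\le a-\delta$ of them. The other firing neurons contribute at most $k^{L+1}w$ in total. By~\eqref{eq:margins}, $\rep(c')$ does not fire. An unassigned neuron receives at most $k^{L+1}w<\tau$. This proves the Claim.

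\smallskip
So at time $\ell-1$, exactly the neurons of the children of $c$ fire in layer $\ell-1$. The neuron of a different level $\ell$ concept has weights $\ge w$ only from its own children. At most $ok$ of these fire, so it is ineligible. An unassigned neuron exists, because $n>|C_\ell|$. It is eligible, since $k>ok$, and it has potential $kw$. If $\rep(c)$ already exists, it is eligible and has larger potential. Hence the module engages $\rep(c)$ if it exists, and an unassigned neuron otherwise. The invariant is preserved, and Lemma~\ref{lem:oja} gives the upward weights.

In the second pass, $c$ itself has been shown $\sigma$ times, so the proof of the Claim also applies to $j=\ell$. The showing of $c$ therefore sets exactly the downward edges from $\rep(c)$ to the neurons of its children.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:learning}]
We use induction on $t$, the case $t=0$ being immediate. Let $X=S_{r_1}(t-1)$. By Lemma~\ref{lem:weights} and the inductive hypothesis, for $c$ above level $0$ the potential of $\rep(c)$ at time $t$ lies between
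\[
\frac{(1-\epsilon)\,\score(c,X)}{\sqrt k}\qquad\text{and}\qquad\frac{\score(c,X)}{\sqrt k}+k^{L+1}w .
\]
The score is either at least $a$ or at most $a-\delta$. By~\eqref{eq:margins}, $\rep(c)$ fires exactly in the first case, that is, exactly if $c\in S_{r_1}(t)$. An unassigned neuron receives at most $k^{L+1}w$ and does not fire.
\end{proof}

\begin{corollary}
Fix parameters satisfying Assumption~\ref{as:parameters}, with $o<r_1$. If $o\le r_2-r_1$, the learned network recognizes $\mathcal C$ in time $2L-1$. Otherwise it does so in time $2k^{L+1}/(k^2-1)+1$. In the latter case, no learning algorithm for layered networks improves the worst-case recognition time by more than a factor $O(L^4\log^2n)$, whatever its learning rule, training time or number of layers.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorems~\ref{th:learning}, \ref{th:fast} and~\ref{th:upper}. For the last statement, apply Theorem~\ref{th:lower} with $m=1$ and $\nu=2n$.
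\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The cost of recognition with feedback is governed by a comparison between the overlap $o$ and the slack $r_2-r_1$. When the slack is at least the overlap, the time for one upward and one downward pass is enough. With one more shared child, hierarchies can express arbitrary monotone circuits, and excitatory networks of fan-in $k^{O(L)}$ need exponential time. Several questions remain.

\paragraph{Widely separated thresholds:}
Our exponents match for all $o<r_1$, and more generally in the two ranges listed in Theorem~\ref{th:main}. For $m\ge3$, we know only that the optimal exponent lies between $L/m$ and $L/2$. We have also not settled the boundary case $b=2a-1$. It would be interesting to know whether $k^{O(L)}$ neurons suffice for the speedup in Theorem~\ref{th:sqrt}.

\paragraph{Inhibition:}
Theorem~\ref{th:lower} uses nonnegative weights, as the model of~\cite{LM23} does. Lemmas~\ref{lem:rules} and~\ref{lem:embedding} do not involve networks, so they also reduce circuit evaluation to recognition by networks with inhibition. An unconditional lower bound by this route would require new depth lower bounds for general Boolean circuits.

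\paragraph{Typical hierarchies:}
The hierarchies in Section~\ref{sec:lower} are built to be slow. Recognition might remain fast well beyond the threshold when the shared children are chosen at random.

\begin{thebibliography}{99}

\bibitem{AM84}
R.~Anderson and E.~W. Mayr.
A P-complete problem and approximations to it.
Technical report, Department of Computer Science, Stanford University, 1984.

\bibitem{BW06}
A.~Beimel and E.~Weinreb.
Monotone circuits for monotone weighted threshold functions.
\emph{Information Processing Letters}, 97(1):12--18, 2006.

\bibitem{dR20}
S.~F. de Rezende, O.~Meir, J.~Nordstr\"om, T.~Pitassi, R.~Robere and M.~Vinyals.
Lifting with simple gadgets and applications to circuit and proof complexity.
In \emph{FOCS}, 2020. Numbering refers to arXiv:2001.02144.

\bibitem{KW90}
M.~Karchmer and A.~Wigderson.
Monotone circuits for connectivity require super-logarithmic depth.
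\emph{SIAM Journal on Discrete Mathematics}, 3(2):255--265, 1990.

\bibitem{Lyn24a}
N.~Lynch.
Multi-neuron representations of hierarchical concepts in spiking neural networks.
arXiv:2401.04628, 2024.

\bibitem{Lyn24b}
N.~Lynch.
Using single-neuron representations for hierarchical concepts as abstractions of multi-neuron representations.
arXiv:2406.07297, 2024.

\bibitem{LM21}
N.~Lynch and F.~Mallmann-Trenn.
Learning hierarchically-structured concepts.
\emph{Neural Networks}, 143:798--817, 2021.

\bibitem{LM23}
N.~Lynch and F.~Mallmann-Trenn.
Learning hierarchically-structured concepts II: Overlapping concepts, and networks with feedback.
arXiv:2304.09540, 2023.

\bibitem{LMP17}
N.~Lynch, C.~Musco and M.~Parter.
Neuro-RAM unit with applications to similarity testing and compression in spiking neural networks.
arXiv:1706.01382, 2017.

\bibitem{MR22}
D.~Mikulincer and D.~Reichman.
Size and depth of monotone neural networks: interpolation and approximation.
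arXiv:2207.05275, 2022.

\bibitem{Oja82}
E.~Oja.
Simplified neuron model as a principal component analyzer.
\emph{Journal of Mathematical Biology}, 15(3):267--273, 1982.

\bibitem{PTC77}
W.~J. Paul, R.~E. Tarjan and J.~R. Celoni.
Space bounds for a game on graphs.
\emph{Mathematical Systems Theory}, 10:239--251, 1977.

\bibitem{RM99}
R.~Raz and P.~McKenzie.
Separation of the monotone NC hierarchy.
\emph{Combinatorica}, 19(3):403--435, 1999.

\end{thebibliography}
\end{document}
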